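# Memory in Transit: Finite-Precision Asynchronous GNNs and Exponential Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what GNNs with asynchronous communication (GwAC) can compute if their prediction must be correct for all message delays. Graphs are connected, features come from a finite set, nodes know their degrees, and one node starts the computation and announces the result. In this setting, asynchrony separates no more graphs than the 1-Weisfeiler-Leman test (1-WL) with a marked node. However, it provides exponentially more memory, because undelivered messages can store data.

On graphs of bounded degree, networks of fixed width and precision compute exactly the classifiers that can be evaluated from the 1-WL quotient in space $2^{O(\ell)}$, where $\ell$ is the number of colors. Their synchronous counterparts are confined to space $O(\ell)$. Without a degree bound, uniform networks with polynomial width and logarithmic messages capture the 1-WL-invariant part of EXPSPACE. With a bound on the number of processed messages they capture its PSPACE part, as synchronous networks do. Finally, if networks must never err but need only answer under exponentially distributed delays, the 1-WL restriction disappears.

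## 1 Introduction

Message passing Graph Neural Networks (GNNs) work in synchronous rounds. Faber and Wattenhofer [14, 15] proposed an asynchronous alternative, GwAC. A node receives one message, updates its embedding, and may broadcast one message to its neighbors. They showed that GwAC simulates synchronous GNNs. They also showed that random delays let it decide graph isomorphism, given factorial width.

Both results leave a basic question open. The order in which messages arrive is not part of the input graph, so a prediction should not depend on it. If we insist on this, does asynchrony gain anything?

At first sight it does not. The delays can keep all nodes of the same 1-WL color in the same state. But this argument only bounds which graphs a network can separate. A network of finite precision is also limited by its memory, and here the two models differ. A synchronous GNN keeps everything in its embeddings. An asynchronous GNN also has its undelivered messages.

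This memory is hard to use. Suppose a node stores a number as a collection of tokens that its neighbors bounce back. Every broadcast duplicates a token. The copies reach other nodes, which cannot tell whose tokens they hold. Tokens overtake each other, and a missing token looks the same as a late one. We show how to overcome these problems, and we determine how much memory results. For connected graphs with known degrees and one starting node, our contributions are the following (see also Table 1):

- We characterize the networks that are correct under all delays. At fixed precision and bounded degree, they capture space exponential in the number of 1-WL colors. At polynomial width with logarithmic messages, they capture 1-WL-invariant EXPSPACE.
- We obtain an unconditional separation. One fixed-precision GwAC computes a classifier on paths that no uniform synchronous GNN of polynomial width computes, in any number of rounds.
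- We show that the exponential gain requires unbounded waiting. If the answer must come within a message budget, polynomial space suffices to compute it.
- We characterize the networks that are never wrong and answer almost surely under exponential delays. At fixed precision and bounded degree, they compute exactly the classifiers in space $2^{O(n)}$.

**Table 1:** Classifiers computed on graphs with $n$ nodes and $\ell$ colors. Entries without "within" are exact. The first three rows contain only 1-WL-invariant classifiers.

| Model | Fixed precision, bounded degree | Polynomial width, any degree |
|---|---|---|
| Synchronous recurrent GNN | within space $O(\ell)$ | PSPACE |
| Budgeted GwAC | within space $O(\ell^4)$ | PSPACE |
| Delay-proof GwAC | space $2^{O(\ell)}$ | EXPSPACE |
| Zero-error GwAC | space $2^{O(n)}$ | EXPSPACE |

## 2 Related Work

**Expressiveness of GNNs.** Synchronous GNNs are bounded by 1-WL [20, 24], and random features remove this bound [1]. Ahvonen et al. [2] characterize recurrent GNNs over floating-point numbers by a modal logic. Rosenbluth and Grohe [22] show that recurrent GNNs that know the graph size compute every computable 1-WL-invariant function. With random features, they reach all computable functions on connected graphs. Their networks store the simulated tape in the embeddings, so precision grows with the space used. Ours store it in undelivered messages.

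**Asynchronous GNNs.** The simulation in [15] builds on Awerbuch's $\alpha$ synchronizer [5], and so does ours. Dudzik et al. [11] give algebraic conditions under which a GNN is invariant to asynchronous execution. Mathys et al. [18] run GNNs in the flood-and-echo pattern of Chang [7], which we use for coordination. We know of no earlier exact characterization of GwAC under arbitrary delays.

**Networks of automata.** Esparza and Reiter [13] study finite automata that read their neighbors' states, and show that synchronous and asynchronous activation have equal power. On bounded-degree graphs, the strongest of these models decide exactly the labelling properties in NSPACE$(n)$ [10]. Like the Stone Age model [12], these models have no unbounded channels. Angluin et al. [4] allow unboundedly many undelivered messages, but their agents have no underlying graph. The symmetry argument behind our 1-WL bound goes back to Angluin [3].

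**Counter systems.** Unordered messages behave like the counters of a vector addition system. Lipton [17] showed how such systems count to doubly exponential values. Czerner [9] made this construction deterministic using a one-sided test for nonzero counters, and Lemma 5 adapts his version. Our exponential upper bounds apply Rackoff's theorem [21], in the sharp form of Künnemann et al. [16]. The counting constructions assume individually addressable counters and a program that grows with their number. Our main task is to obtain both from one fixed anonymous broadcast rule. For the counters we use the chip-firing game of Björner, Lovász, and Shor [6].

## 3 GwAC under Arbitrary Delays

An *input* is a connected simple graph $G$ with $n\ge3$ nodes and a root $r$. Node features come from a fixed finite set with at least two elements. A *classifier* maps inputs to $\{0,1\}$ and is invariant under isomorphism.

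**Definition 1 (GwAC).** *A GwAC has finite sets $Q$ of states and $\Sigma$ of messages, and a transition function $Q\times\Sigma\to Q\times(\Sigma\cup\{\bot\})$. The initial state of a node depends on its feature and degree. Initially, one message `origin` is pending at $r$.*

*A step delivers any one pending message. Its receiver applies the transition function. Unless the new message is $\bot$, one copy of it becomes pending at each neighbor. Some states carry an answer, $0$ or $1$, which transitions never change. A run answers when the root enters such a state. A run is fair if every pending copy is eventually delivered.*

This is the model of [15] at finite precision and with arbitrary delivery order. The symbol $\bot$ stands for their `noop`. Conversely, every such transition function is computed exactly by a ReLU network on one-hot vectors, with one hidden unit $\mathrm{ReLU}(h_q+m_\sigma-1)$ per pair $(q,\sigma)$.

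Degrees are also available in [15]. Some knowledge of this kind is necessary. Without it, a run on $G$ could be replayed in every graph that contains $G$ as an induced subgraph.

**Definition 2 (Correctness).** *A GwAC for a classifier $f$ is*

- ***delay-proof*** *if on every input, every fair run answers $f(G,r)$;*
- ***budgeted*** *if it is delay-proof and every input has a bound $M$ such that all runs of $M$ steps have answered;*
- ***zero-error*** *if no run gives a wrong answer, and it answers almost surely when all copies have independent exponential delays of mean one.*

A *synchronous GNN* starts with the root marked. In each round, every node updates its state from the multiset of its neighbors' states. It may use any number of rounds and answers in the same way.

We consider two sizes. *Fixed precision* means one finite network for all inputs of maximum degree at most $\Delta$. *Polynomial width* means one network for each $n$, with states of $\mathrm{poly}(n)$ bits. This family must be uniform: one algorithm computes initial states, transitions, and answers in time $\mathrm{poly}(n)$. In a GwAC of polynomial width, messages have $O(\log n)$ bits.

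### 3.1 Asynchronous versus Synchronous

A partition of the nodes is *equitable* if, for any parts $X$ and $Y$, all nodes of $X$ have the same number $d(X,Y)$ of neighbors in $Y$. With the root marked, 1-WL computes the coarsest equitable partition that respects features and has $\{r\}$ as a part. We call its $\ell$ parts *cells*.

The *quotient* lists the root cell, the features of the cells, and the numbers $d(X,Y)$, in any order of the cells. It determines $n$, because $|X|\,d(X,Y)=|Y|\,d(Y,X)$ and the root cell has size one. A classifier is *1-WL-invariant* if it depends only on the quotient.

**Theorem 1 (Fixed Precision).** *Fix $\Delta\ge2$, and let $f$ be a classifier on inputs of maximum degree at most $\Delta$. At fixed precision:*

*(a) $f$ has a delay-proof GwAC if and only if it can be computed from the quotient in space $2^{O(\ell)}$.*

*(b) $f$ has a zero-error GwAC if and only if it can be computed in space $2^{O(n)}$.*

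*(c) If $f$ has a budgeted GwAC, it can be computed from the quotient in work space $O(\ell^4)$. If it has a synchronous GNN, work space $O(\ell)$ suffices.*

**Theorem 2 (Polynomial Width).** *Let $f$ be a classifier on all inputs. At polynomial width:*

*(a) $f$ has a delay-proof GwAC if and only if it is 1-WL-invariant and in EXPSPACE.*

*(b) $f$ has a zero-error GwAC if and only if it is in EXPSPACE.*

*(c) $f$ has a budgeted GwAC if and only if it has a synchronous GNN, if and only if it is 1-WL-invariant and in PSPACE.*

Section 4 gives the constructions. Section 5 gives the upper bounds and completes both proofs.

## 4 Expressiveness

The constructions have two parameters: a degree bound $\Delta$ and an integer $J\ge1$. We call a GwAC *small* if its number of state bits, its number of message types, and the time to compute a transition are all $\mathrm{poly}(\Delta,J)$. Every network in this section is small, uniformly in $\Delta$ and $J$.

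### 4.1 A Controller at the Root

We first need a synchronizer that tolerates overtaking and makes only one broadcast per step.

**Lemma 1 (Rounds).** *A synchronous broadcast algorithm with message set $\Gamma$ can be simulated, in every fair run, by a GwAC with $O(|\Gamma|^2)$ message types. Each node buffers at most $2\Delta$ synchronous messages. If the algorithm computes a classifier, the GwAC is budgeted.*

On top of the rounds, the root runs a program that we call the *controller*. It issues *commands* from a set of size $\mathrm{poly}(\Delta,J)$. Every node executes each command once: it updates its local data and returns a bit. The controller learns the OR of these bits. Each node also has a *public bit*. A command may either write this bit or read how many neighbors have theirs set.

**Lemma 2 (Commands).** *A small GwAC implements commands such that, in every fair run, each command finishes and all its executions precede those of the next command. When a node of degree at least two executes a command, it may make one extra broadcast, which travels independently of the rounds.*

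Appendix A proves both lemmas. With one bit per node, the controller can store a set of nodes. A constant number of such sets is enough to find the cells.

**Lemma 3 (Cells).** *Without extra broadcasts, the controller can compute node labels in $\{1,\dots,\Delta+1\}$ that let it enumerate the cells in a fixed order. It can then move from any cell to the next or previous one, and it can produce the quotient symbol by symbol.*

The proof is in Appendix B. A node cannot store the name of its cell, so we spell the name along a shortest path from the root.

### 4.2 Storing Numbers in Transit

**Definition 3 (Weak Counter).** *A weak counter holds an integer $z\ge0$, initially zero. The operation `INC` adds one. The operation `TRY` either succeeds and subtracts one, or fails and changes nothing. It never succeeds when $z=0$. When $z>0$, repeated calls with no `INC` in between cannot fail forever.*

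Call a cell a *host* if its nodes have degree at least two. Since $G$ is connected and $n\ge3$, every other cell is adjacent to a host. Each cell is adjacent to at most $\Delta$ cells, so the number of hosts is

$$h\ \ge\ \max\{1,\ \ell/(\Delta+1)\}. \tag{1}$$

**Lemma 4 (Weak Counters).** *A small GwAC provides the controller with $6J$ weak counters per host, in every fair run.*

The nodes of a host share one pool of tokens, which we call *chips*. We make no attempt to track who owns a chip. Instead, we conserve their total number and keep a surplus that prevents the pool from coming to rest.

**Proof.** *Names.* The controller visits the hosts in order. It gives each the least tag not yet used within distance three. At most $(\Delta+1)^3$ tags are needed. A chip is a message that contains a tag and an index in $\{1,\dots,6J\}$.

Fix a host $X$ and an index. Let $W$ consist of $X$ and its neighbors. Under the tag of $X$, each node $v\in W$ records that it lies in $W$, whether it lies in $X$, and its degree $d_W(v)\ge1$ in $G[W]$. Nodes discard chips with tags they have not recorded. Hosts with equal tags have distance at least four, so their sets $W$ are disjoint and nonadjacent. Hence different counters do not interact.

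*Local rule.* Let $a\ge2$ be the degree of the nodes of $X$, and let $K=2\Delta+1$. Every node of $W$ has a *pile*. Every node of $X$ also has a *cup* of capacity $Ka$. An arriving chip goes into the cup if there is one and it is not full. Otherwise it goes onto the pile. When the pile of $v$ reaches $d_W(v)$, the node *fires*: it empties the pile and broadcasts a chip.

Let $C$ be a component of $G[W]$, and let $k=|C\cap X|\ge1$. Count the chips in the cups and piles of $C$, together with the copies pending at nodes of $C$. Deliveries and firings preserve this total.

*Operations.* With one command, every node of $X$ can send a chip as its extra broadcast. This adds $ak$ chips to $C$. The controller does so $K-1$ times at initialization and $K$ times for each `INC`. For `TRY`, it asks whether all cups in $X$ are full. If so, a second command empties them and the operation succeeds. This removes $Kak$ chips from $C$. Between operations, $C$ therefore contains exactly

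$$(Kz+K-1)\,ak \tag{2}$$

chips.

*Safety.* A full cup stays full until the controller empties it. So if all nodes report a full cup, all cups are full at the same time. For $z=0$ this contradicts (2).

*Progress.* Suppose $z\ge1$ and no further operation changes $z$. By (2), at least $(K-1)ak=2\Delta ak$ chips of $C$ lie outside the cups. Since $|C|\le(a+1)k$, the piles hold at most $(\Delta-1)(a+1)k<2\Delta ak$ chips. Thus some chip is always pending in $C$. By fairness, some node of $C$ receives infinitely many chips.

Such a node fires infinitely often, so its neighbors in $C$ also receive infinitely many chips. By connectivity, all nodes of $C$ do. This holds in every component, so eventually all cups are full. A `TRY` that starts after this time succeeds.

Each node stores $O(\log\Delta)$ bits per tag and index, so the network is small. ∎

### 4.3 From Weak Counters to Exponential Space

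A weak counter cannot certify that it is zero. Lipton's construction repairs this for bounded counters, and each level of the construction squares the range.

**Lemma 5 (Registers).** *With $L=Jh$, the controller can operate three registers with range $\{0,\dots,2^{2^L}-1\}$. They support increments and decrements within this range, and exact zero tests. In every fair run, each operation terminates.*

Appendix C contains the proof. The controller has no room for a recursion of depth $L$, so it stores the call stack on the hosts.

**Lemma 6 (Machine Simulation).** *Let $T$ be a one-tape Turing machine with $g$ tape symbols. There is a small GwAC that, in every fair run, gives the answer of $T$ on the quotient, provided $T$ halts within $s$ tape squares and $(s+1)\log_2 g\le2^{Jh}$.*

**Proof.** We use Minsky's encoding [19]. Two registers hold the two halves of the tape in base $g$. The blank is digit zero, and the square nearest the head is least significant. A head move multiplies one number by $g$, adds a digit, and divides the other by $g$ with remainder. The third register is scratch space. All values stay below $g^{s+1}\le 2^{2^L}$. The controller writes the quotient onto the tape using Lemma 3, and then runs $T$. ∎

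### 4.4 Random Delays

Faber and Wattenhofer [15] use races between messages to assign identifiers. We use races in the same spirit to split cells. The controller checks every split, so unlucky delays can postpone the answer but cannot falsify it.

**Lemma 7 (Zero Error).** *Lemma 6 also holds with the adjacency matrix, root, and features in place of the quotient, and with $n$ in place of $\ell$ in (1). The guarantee becomes the following: any answer is that of $T$ on some ordering of the nodes, and an answer appears almost surely under exponential delays.*

We prove this in Appendix D.

## 5 Limits of Asynchrony

### 5.1 Upper Bounds

Fix a GwAC and an input of maximum degree at most $\Delta$. Call a configuration *symmetric* if the nodes of each cell agree on their state and on the number of pending copies of each message. The initial configuration is symmetric.

A *cell step* $(X,m)$ delivers one pending copy of $m$ to every node of $X$. It preserves symmetry. The state of $X$ changes, and the count of $(X,m)$ drops by one. If the nodes broadcast $m'$, the count of each $(Y,m')$ rises by $d(Y,X)$. Cell steps thus define a counter system with

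$$P=|Q|^\ell \text{ control states and } D=\ell|\Sigma| \text{ counters,}$$

which depends on the input only through the quotient. The space bounds below omit the space needed to evaluate one transition.

**Lemma 8.** *The answer of a delay-proof GwAC can be computed from the quotient in nondeterministic space $2^{O(\ell|\Sigma|)}\log(|Q|\Delta)$. The answer of a zero-error GwAC can be computed from the input within the same bound, with $n$ in place of $\ell$.*

**Proof.** Serving the nonzero counters in rotation, oldest copies first, gives a fair run made of cell steps. Moreover, every finite run extends to a fair one, so no run gives a wrong answer. Hence the answer is $1$ if and only if the counter system can reach a control state in which the root answers $1$.

We use the following result [16, Theorem 3.3]. Consider a $D$-dimensional vector addition system with states whose unary size, including the initial configuration, is $u$. If a given state is reachable, it is reachable by a run of length at most $u^{2^{O(D)}}$.

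To apply it, split each cell step into a decrement followed by the increments, and add one target state. Then $u\le P\cdot\mathrm{poly}(D,\Delta)$. Along a run of the stated length, each counter needs $2^{O(D)}\log u$ bits. We guess the run one step at a time.

For a zero-error GwAC, the answer is again $1$ if and only if some run answers $1$. We apply the same argument with every node as its own cell. ∎

**Lemma 9.** *The answer of a budgeted GwAC can be computed from the quotient in nondeterministic space $O(D\log(\Delta PD))$.*

**Proof.** We show that some run answers while its counters stay small. The argument is the usual repetition argument for pushdown machines; compare [8].

Keep the pending pairs $(X,m)$ on a stack. Always perform the cell step on top, and push the new pairs in a fixed order. One step pushes at most $\sum_Y d(Y,X)\le\Delta^2$ pairs. This run answers: either the stack empties, which makes the run fair, or the run exceeds the budget.

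Let $H_t$ be the stack height at time $t$, and let $t^*$ be a time before the answer. Call $t\le t^*$ *low* if $H_{t'}\ge H_t$ for all $t'\in[t,t^*]$. Times $0$ and $t^*$ are low. From one low time to the next, the height grows by at most $\Delta^2$.

From a low time until $t^*$, the run never touches the entries below the current top. Suppose two low times had the same control state and the same top entry. Then the steps between them would repeat forever without an answer, contradicting the budget. So there are at most $PD$ low times, and $H_{t^*}\le1+\Delta^2PD$.

It therefore suffices to guess a run whose counters are $O(\Delta^2PD)$. ∎

### 5.2 Proofs of the Main Theorems

A synchronous GNN keeps its states constant on cells, so we can simulate it by storing one state per cell. Together with Lemmas 8 and 9 and Savitch's theorem [23], this gives all upper bounds and all invariance claims. For Theorem 1, $|Q|$, $|\Sigma|$, and $\Delta$ are constants. For Theorem 2, $\log|Q|$, $|\Sigma|$, and $\Delta$ are polynomial in $n$, and the quotient determines $n$. The constructions remain.

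**Proof of Theorem 1.** For (a), take a one-tape machine for $f$. Its space $s$, including the input, satisfies $(s+1)\log_2g\le2^{c\ell}$ for some integer $c$. Set $J=c(\Delta+1)$. By (1), $Jh\ge c\ell$, so Lemma 6 applies. Since $\Delta$ and $J$ are constants, this is one finite network. Part (b) follows in the same way from Lemma 7. ∎

**Proof of Theorem 2.** Set $\Delta=n$. Given a quotient, a machine can search through inputs by increasing size until it finds one with that quotient. This takes space $\mathrm{poly}(n)$. So a 1-WL-invariant classifier in EXPSPACE can be computed from the quotient in space $2^{\mathrm{poly}(n)}$. As $h\ge1$, Lemma 6 with $J=\mathrm{poly}(n)$ gives (a). Lemma 7 gives (b).

For (c), the controller of Lemma 3 is a synchronous algorithm with messages of $O(\log n)$ bits. The root copies the quotient into its state and runs the polynomial-space machine there, one step per round. This is a synchronous GNN, and Lemma 1 turns it into a budgeted GwAC. ∎

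### 5.3 Consequences

**Corollary 1.** *On inputs of bounded degree, every 1-WL-invariant classifier in PSPACE has a delay-proof GwAC of fixed precision.*

**Proof.** Distance from the root is constant on cells. It is therefore below $\ell$, and $n\le\Delta^\ell$. The search above and the evaluation of $f$ take space $\mathrm{poly}(n)=2^{O(\ell)}$. Apply Theorem 1(a). ∎

At bounded degree and with finitely many features, this covers every classifier computed by the polynomial-space recurrent GNNs of [22] without random features.

**Corollary 2.** *Some classifier on paths has a delay-proof GwAC of fixed precision, but no synchronous GNN of polynomial width.*

**Proof.** By the space hierarchy theorem, some binary language is decidable in space $2^{O(n)}$ but is not in PSPACE. Write its inputs as the features of a path rooted at one end. Then $\ell=n$, and Theorem 1(a) applies. A synchronous GNN of polynomial width could be simulated in PSPACE. ∎

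The upper bound also identifies what must depend on delays. The $4\times4$ rook's graph and the Shrikhande graph are strongly regular with equal parameters, so they have the same quotient. A GwAC that separates them, as in the experiments of [15], must rely on its delivery order. By Theorem 1(b), exponential delays suffice to do so without ever giving a wrong answer.

## 6 Conclusion, Limitations, and Future Work

We determined the power of GwAC under arbitrary delays in two regimes: fixed precision at bounded degree, and polynomial width with logarithmic messages. In both, undelivered messages provide exponentially more memory than all embeddings together. A message budget removes this exponential gain.

These results concern expressiveness, not efficiency or training. At full capacity, our networks keep doubly exponentially many messages in transit. They need one starting node, known degrees, and reliable delivery.

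At fixed precision, we do not know whether budgeted networks are exactly as strong as synchronous ones. Our upper bounds also do not cover networks whose prediction only converges and is never declared final.

## A Simulation Proofs

### A.1 Proof for Lemma 1

An *item* is a synchronous message together with the parity of its round. A node wakes up on its first delivery and produces its item for round $0$. It marks itself as the root if that delivery is `origin`.

A node in round $t$ buffers the items it receives. Once it has one round-$t$ item per neighbor, it performs the synchronous update, enters round $t+1$, and produces its next item. It repeats this while possible. All items produced in one step are broadcast as one *bundle*.

Suppose $v$ is in round $t$. It has received all items of earlier rounds. No neighbor can enter round $t+2$ before $v$ sends its item for round $t+1$. So $v$ can only receive items of rounds $t$ and $t+1$, and parity tells them apart. For the same reason, $v$ completes at most two rounds in one step. In the step in which it wakes up, it completes at most one. Hence a bundle has at most two items.

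By induction, every update uses the correct multiset. In a fair run all nodes wake up, and a node in the lowest round eventually completes it. So all nodes complete all rounds.

The rounds of adjacent nodes differ by at most one. If the root answers in round $t$, no node passes round $t+n$ before then. This bounds the number of steps before the answer in every run. ∎

### A.2 Proof for Lemma 2

**Commands.** We describe a synchronous algorithm and apply Lemma 1. The *depth* of a node is its distance from the root. A breadth-first wave tells each node its depth modulo three. This lets a node distinguish messages from its *parents*, which are one step closer to the root, and its *children*, which are one step farther.

A node's message contains its depth modulo three, its public bit, its latest command with a parity bit, and its report if it has one. The root executes a command when it issues it. Any other node executes it when its parents show the new parity, and clears its old report.

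A node reports once all its neighbors have a depth and all its children have reported on the current command. Its report is the OR of theirs and its own bit. When the root can report, the command is finished.

A chain of messages leads from each execution to the root's report, and from there to each execution of the next command. So commands are also ordered in the asynchronous run. Public bits do not change during a command that reads them.

**Extra broadcasts.** Suppose a node $v$ of degree at least two has to send an extra message and a bundle in the same step. It places both in an outbox, in this order, and broadcasts `ping`. Every node answers `ping` by broadcasting `pong`. On receiving `pong`, a node broadcasts the first message of its outbox, if there is one.

Because $v$ has at least two neighbors, the following is invariant:

$$|\text{outbox of }v|\ \le\ \#\{\text{pending pings from }v\}+\#\{\text{pending pongs at }v\}. \tag{3}$$

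So in a fair run, both messages leave the outbox. We regard them as pending from the step in which they were created. The outbox then only adds a finite delay.

The current command cannot finish before the bundle leaves. Indeed, this bundle or a later one carries the report of $v$, or the command itself if $v$ is the root, and neighbors process rounds in order. Hence the outbox never holds more than two messages. ∎

## B Proof for Lemma 3

Each node has a label $\lambda(v)\in\{1,\dots,\Delta+1\}$, initially $1$. With a constant number of stored sets, the controller can:

- form Boolean combinations and test for emptiness;
- select the root, or the nodes with a given feature, label, or depth modulo three;
- select the nodes with a given number of neighbors in a stored set;
- write a label on a set.

In particular, it can compute the neighbors, parents, and children of a set. Depth is constant on cells, and the cells form an equitable partition. By induction, every computed set is a union of cells and $\lambda$ is constant on cells.

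**Blocks.** The *address* of $v$ is the lexicographically least word $\lambda(v_1)\cdots\lambda(v_i)$ over all shortest paths $r,v_1,\dots,v_i=v$. A *block* is the set of all nodes with a given address. We order blocks by depth and then by address.

The address of $v\ne r$ is the least address of a parent, followed by $\lambda(v)$. So every block $X\ne\{r\}$ has a *parent block*, obtained by deleting the last letter. Every node of $X$ has a neighbor in it.

Given a nonempty union $S$ of blocks, the controller finds its first block as follows.

1. Starting from $\{r\}$, take children until the current layer meets $S$. Let $S'$ be the intersection.
2. Close $S'$ under taking parents. Call the result $U$.
3. Set $Z=\{r\}$. While $Z$ does not meet $S'$, take the children of $Z$ in $U$, and replace $Z$ by those with the least label.

Every path from $r$ that descends within $U$ extends to $S'$. After $j$ iterations, $Z$ therefore consists of the endpoints of those descending paths of length $j$ in $U$ that have the least word. The final $Z$ is the first block of $S$.

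By repeatedly removing the first block, the controller enumerates all blocks. It finds the successor or predecessor of a block by enumerating again. Each enumeration uses a constant number of sets.

**Refinement.** Call a block *unstable* if two of its nodes differ in their feature or in their number of neighbors in some block. With two nested enumerations, the controller finds the first unstable block $X$. It also finds a nonempty proper subset $X'\subset X$, defined by a feature or a neighbor count.

The parent block of $X$ is stable. So each of its nodes is adjacent to every one of its child blocks, and there are at most $\Delta$ child blocks. The controller picks a label that none of them uses and writes it on $X'$.

Addresses at smaller depths do not change. At the depth of $X$, the only change is that $X$ splits in two. Thus the vector that lists the number of blocks at each depth increases lexicographically, and the refinement terminates.

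At the end, the blocks form an equitable partition that respects features and the root. So every block lies within a cell. Blocks are also unions of cells, so they are exactly the cells. Two nested enumerations now produce the features and the numbers $d(X,Y)$. ∎

## C Proof for Lemma 5

Let $B_i=2^{2^i}-1$, so that $B_{i+1}+1=(B_i+1)^2$. We build levels $0,\dots,L$. Level $i$ has three registers with range $\{0,\dots,B_i\}$. Each supports increment, decrement, and tests for the values $0$ and $B_i$. The registers of level $0$ are bits of the controller.

For $i<L$, the first two registers of level $i$ are the digits of a number $c_i\in\{0,\dots,B_{i+1}\}$ in base $B_i+1$. Fixed programs of level-$i$ operations increment and decrement $c_i$, and compare it with $0$ and $B_{i+1}$. For example, a carry decrements the low digit until it is zero and then increments the high digit.

A register of level $i\ge1$ is a pair $(x,\bar x)$ of weak counters with $x+\bar x=B_i$. Its value is $x$. To increment it, repeat `TRY`$(\bar x)$ until it succeeds, and then call `INC`$(x)$. Decrementing is symmetric. Algorithm 1 tests for $0$. Exchanging $x$ and $\bar x$ gives the test for $B_i$.

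**Algorithm 1:** Zero test at level $i\ge1$. Initially, $c=c_{i-1}$ is zero.

```
1  loop
2      if TRY(x):
3          INC(x); result = false; exit loop
4      if TRY(x̄):
5          increment c
6          if c = B_i: result = true; exit loop
7  while c ≠ 0:
8      decrement c; INC(x̄)
9  return result
```

**Correctness.** We prove the following by induction on $i$. Suppose levels up to $i$ are initialized and $c_0,\dots,c_{i-1}$ are zero. Then each level-$i$ operation terminates, is correct, and leaves $c_0,\dots,c_{i-1}$ at zero.

For increments and decrements within range, this follows from Definition 3. In Algorithm 1, the operations on $c$ are correct by induction. At the start of each iteration of the first loop, $x+\bar x+c=B_i$.

- If $x>0$, then $c$ cannot reach $B_i$. Line 2 cannot fail forever, so the loop ends with `false`.
- If $x=0$, line 2 never succeeds. While $c<B_i$ we have $\bar x>0$, so line 4 eventually succeeds again. The loop ends with `true`.

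Failed attempts never undo progress, which is why eventual delivery suffices. Lines 7 and 8 restore $\bar x$ and $c$.

**Initialization.** The controller initializes the levels in increasing order. For each register of level $i$, it counts $c_{i-1}$ from $0$ to $B_i$ and calls `INC`$(\bar x)$ at each step. It then counts $c_{i-1}$ back to zero.

**Layout.** Each level needs six weak counters, so each host holds $J$ consecutive levels. The controller represents the current level by a stored set, its host, and an index in $\{1,\dots,J\}$. It moves to adjacent levels with Lemma 3, skipping cells that are not hosts.

All levels $i\ge1$ run the same program, and level $i$ calls only level $i-1$. The call stack thus has one frame of constant size per level. The controller writes this frame into the nodes of the level's host and reads it back with commands. This costs $O(J)$ bits per node. The network remains small. ∎

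## D Proof for Lemma 7

We change the refinement in Appendix B so that it ends with singleton blocks. The enumeration of blocks works for any labeling.

Now call a block *unstable* if some node has two neighbors in it. Let $X$ be the first unstable block. A stable block whose parent block is a singleton is itself a singleton. By induction on depth, all blocks before $X$ are singletons.

Let $\{p\}$ be the parent block of $X$. The controller finds it as the first block among the parents of $X$. Node $p$ is adjacent to all of $X$, so its degree is at least two. It has at most $\Delta$ child blocks.

**Splitting.** The controller tells $p$ to make the extra broadcast `heads` and to attach a flag `tails` to the bundle of the same step. Every neighbor of $p$ records which of the two arrives first. The controller polls until all neighbors of $p$ have both. It stores the set $X'$ of nodes in $X$ that saw `heads` first, and clears the records.

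If $X'$ is empty or equals $X$, the controller tries again. Otherwise it gives $X'$ an unused label as before. The same lexicographic argument bounds the number of successful splits.

When no unstable block remains, all blocks are singletons. They form an equitable partition whose quotient is the input itself. Lemmas 4 to 6 use only that the blocks are equitable and can be enumerated. They therefore apply with $n$ in place of $\ell$. None of this depends on the outcomes of the races, and every finite run extends to a fair one. So any answer is that of $T$ on the input.

**Termination.** Under exponential delays, each step creates at most $\Delta$ copies. Hence only finitely many steps occur in finite time, and the run is fair, almost surely. It remains to bound the success probability of an attempt.

Condition on the history up to the time when `heads` leaves the outbox of $p$. Let $\tau$ be the further time until `tails` leaves. By (3), a `pong` is pending at $p$ or a `ping` from $p$ is pending. Delays are memoryless, so $\mathbb E[\tau]\le2$.

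The arrivals of `heads` are not read until after `tails` leaves. So $\tau$ is independent of the delays of the copies of both messages. Fix distinct nodes $v,w\in X$. Given $\tau$, node $v$ sees `tails` first with probability $e^{-\tau}/2$. Independently, $w$ sees `heads` first with probability at least $1/2$. By Jensen's inequality, the attempt splits $X$ with probability at least

$$\tfrac14\,\mathbb E[e^{-\tau}]\ \ge\ \tfrac14\,e^{-2}.$$

This bound holds for every history. Hence every split succeeds after finitely many attempts, and the network answers, almost surely. ∎
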